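\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\ve}{\varepsilon}
\newcommand{\CE}{\mathcal C}
\newcommand{\hE}{\hat E}
\DeclareMathOperator{\hl}{HoLo}

\begin{document}

\title{Transaction Costs, Finite Horizons,\\ and the Loss of the Long-Run Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An investor with constant relative risk aversion trades in a Black--Scholes market with a proportional spread $\ve$, and liquidates at a finite horizon. Her Merton proportion is positive and different from one. We find how much she loses by following the long-run optimal policy. For a fixed horizon and a small spread, the loss in log certainty equivalent is asymptotic to the spread, times the width of the no-trade region, times a universal constant between $3/32$ and $9/64$. Its exact order is thus $\ve^{4/3}$, whereas earlier bounds were of order $\ve$. No strategy guarantees a smaller constant over an interval of horizons. We also expand the finite-horizon value function through order $\ve^{4/3}$. For spreads of any size, and horizons above an explicit threshold, the loss is at most the logarithmic spread times the width.
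\end{abstract}

\section{Introduction}

In a frictionless market with constant investment opportunities, an investor with constant relative risk aversion does not need to know her horizon \citep{merton}. A bid-ask spread makes this information valuable. Shares bought shortly before liquidation cannot earn back the spread, and the optimal trading boundaries move as the horizon approaches \citep{liu,dai}. These boundaries solve a parabolic free boundary problem, for which no explicit solution is known.

The long-run model of \citet{dumas} avoids this difficulty. \citet*{ggms}, henceforth GGMS, solve it explicitly: the risky weight is kept in a fixed interval $[\pi_-,\pi_+]$, centered at the Merton proportion $\pi_*$, whose width is of order $\ve^{1/3}$ in the spread $\ve$. To justify the use of this policy on a finite horizon $T$, they prove (Theorem 3.1) that its equivalent safe rate falls short of the best one by at most
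\begin{equation}\label{eq:old}
(3\pi_*+1)\frac{\ve}{T}+O(\ve^{4/3}).
\end{equation}
The finite-horizon expansion of \citet{bichuch} also has a remainder of order $\ve$. To our knowledge, these are the sharpest estimates available. Later work has extended the leading term to general models \citep{soner,kallsen}, and has studied how the finite-horizon boundaries depend on the spread (see \citet{li} and the references therein).

This paper determines how far \eqref{eq:old} can be improved, under the standing assumption $0<\pi_*\neq1$. Call the \emph{horizon loss} of a strategy the amount by which its log certainty equivalent at $T$ falls short of the maximum. First, for each fixed horizon and small spreads, the horizon loss of the long-run policy satisfies
\[
\hl\sim c\,\ve\,(\pi_+-\pi_-),\qquad \frac3{32}<c<\frac9{64}.
\]
The constant $c$ is the same for all markets, risk aversions, horizons, and unlevered endowments. Hence the first term of \eqref{eq:old} can be deleted, and the order of the second one cannot be improved. The constant is the value of a control problem without parameters. We bound it, but do not find it in closed form.

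Second, this loss is a lower bound for \emph{every} strategy that must serve a range of horizons. In any interval of horizons whose length and position are large compared to $\ve^{2/3}$, each strategy loses at least $(c-o(1))\ve(\pi_+-\pi_-)$ somewhere. The long-run policy is therefore asymptotically minimax, with the exact constant.

Third, we obtain the terms of order $\ve$ and $\ve^{4/3}$ of the finite-horizon value function.

Finally, two results hold for every spread. The horizon loss of the long-run policy is at most $(\pi_+-\pi_-)\log\frac1{1-\ve}$ once the horizon exceeds an explicit threshold. Moreover, every other strategy trails the long-run policy by a fixed margin along some sequence of horizons that tends to infinity.

The proofs rest on two ideas. The stationary shadow price of GGMS overstates the liquidation value by an amount of order $\ve$. We remove this error by steering the shadow price to the bid before the horizon. For the lower bound, we show that a strategy can stay ahead of the long-run policy only by deviating from it more and more, which leads to a differential inequality that explodes.

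Several tools are borrowed. The stationary shadow price and the change of measure come from GGMS and \citet{gr}. The use of the shadow weight as independent variable follows \citet*{hobson}; see also \citet*{choi}. Brownian tracking problems and their cubic dual processes are familiar from leading-order asymptotics \citep{janecek,soner,kallsen,cai}, where they appear in ergodic form. Here the relevant version has a finite horizon, and is of the type studied by \citet*{benes} and \citet{karatzas}.

Section 2 states the results, and Section 3 discusses them. Section 4 gives an informal derivation, and Section 5 concludes. The appendix contains the proofs.

\section{Model and Main Results}

Take the safe asset as numeraire. The ask price of the risky asset follows
\[
dS_t/S_t=\mu\,dt+\sigma\,dW_t,\qquad \mu,\sigma>0,
\]
on the augmented filtration of the Brownian motion $W$. The bid price is $(1-\ve)S_t$, where $\ve\in(0,1)$, and $s=-\log(1-\ve)$ is the logarithmic spread.

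A strategy $\psi$ consists of cumulative purchases $\psi^\uparrow$ and sales $\psi^\downarrow$, which are adapted, right-continuous, nondecreasing, and null at $0^-$. From the endowment $(\xi^0,\xi)\in\mathbb R_+^2\setminus\{(0,0)\}$, they generate the holdings
\[
\psi^0_t=\xi^0-\int_{[0,t]}S\,d\psi^\uparrow+\int_{[0,t]}(1-\ve)S\,d\psi^\downarrow,\qquad \psi^1_t=\xi+\psi^\uparrow_t-\psi^\downarrow_t .
\]
Wealth at the ask, wealth at the bid, and the liquidation value are
\[
A^\psi=\psi^0+\psi^1S,\qquad B^\psi=\psi^0+(1-\ve)\psi^1S,\qquad \Xi^\psi=\min(A^\psi,B^\psi).
\]
The strategy is \emph{admissible} if $\Xi^\psi\ge0$. For relative risk aversion $\gamma>0$, write
$\CE[Z]=\frac1{1-\gamma}\log E[Z^{1-\gamma}]$ for the log certainty equivalent of a payoff $Z$, with $\CE[Z]=E[\log Z]$ if $\gamma=1$.

\begin{definition}
Let $J_T(\psi)=\CE[\Xi^\psi_T]$, and let $J_T^*$ be its supremum over admissible strategies. The \emph{horizon loss} of $\psi$ is
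\[
\hl_T(\psi)=J_T^*-J_T(\psi).
\]
\end{definition}

Thus $\hl_T/T$ is the loss in equivalent safe rate that is estimated in \eqref{eq:old}. Throughout, we assume that $\pi_*=\mu/\gamma\sigma^2\ne1$.

The \emph{long-run policy} $\varphi$ does the minimal trading that keeps the risky weight at least $\pi_-=\pi_*-\delta$ at ask prices, and at most $\pi_+=\pi_*+\delta$ at bid prices. The half-width $\delta$ solves
\begin{equation}\label{eq:gap}
s=\int_{\pi_-}^{\pi_+}\left(\frac1{D(w)}-\frac1{w(1-w)}\right)dw,\qquad D(w)=w(1-w)-\gamma\big(\delta^2-(w-\pi_*)^2\big).
\end{equation}
This is the equation of GGMS (Theorem 2.2 $iv$)) for the gap $\lambda=\gamma\sigma^2\delta$, after separation of variables. Lemma~\ref{lem:gap} solves it for every $\ve\in(0,1)$. As $\ve\downarrow0$,
\begin{equation}\label{eq:delta}
\delta\sim\Big(\frac3{4\gamma}\pi_*^2(1-\pi_*)^2\,\ve\Big)^{1/3}.
\end{equation}
The long-run equivalent safe rates without and with the spread are
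\[
\beta_*=\frac{\mu^2}{2\gamma\sigma^2},\qquad\beta=\frac{\mu^2-\lambda^2}{2\gamma\sigma^2}.
\]

The universal constant comes from a tracking problem, in which upward corrections are costly and downward corrections are free. Set
\begin{equation}\label{eq:v}
v(\tau,x)=\inf E\left[\int_0^\tau Y_r^2\,dr+\frac83\,I^\uparrow_\tau\right],\qquad Y=x+W+I^\uparrow-I^\downarrow,
\end{equation}
where $I^\uparrow,I^\downarrow$ range over adapted, right-continuous, nondecreasing processes null at $0^-$. Define
\begin{equation}\label{eq:kappa}
R(\tau)=\tau-\frac12\int_{-1}^1v(\tau,x)\,dx,\qquad \kappa=\sup_{\tau>0}R(\tau),
\end{equation}
and
\[
f(x)=\begin{cases}-8x/3,&x\le-1,\\ (1-x)^3(3+x)/6,&|x|\le1,\\0,&x\ge1.\end{cases}
\]

\begin{theorem}\label{th:main}
Fix $\mu,\sigma,\gamma>0$ with $\pi_*\neq1$, and let $\ve\downarrow0$. The endowment and the horizon $T$ may be fixed, or may vary with $\ve$, provided that $T/\ve^{2/3}\to\infty$. Then:
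\begin{enumerate}[i)]
\item \emph{(Horizon Loss)}\\
The long-run policy satisfies
\begin{equation}\label{eq:law}
\hl_T(\varphi)=\frac{3\kappa}{16}\,\ve\,(\pi_+-\pi_-)+o(\ve^{4/3}).
\end{equation}

\item \emph{(Lower Bound)}\\
If also $\Delta/\ve^{2/3}\to\infty$, then
\[
\inf_{\psi\ \mathrm{admissible}}\ \sup_{T'\in[T,T+\Delta]}\hl_{T'}(\psi)=\frac{3\kappa}{16}\,\ve\,(\pi_+-\pi_-)+o(\ve^{4/3}).
\]

\item \emph{(Value Function)}\\
Let $\Xi_0=\xi^0+(1-\ve)\xi S_0$ and $p_0=(1-\ve)\xi S_0/\Xi_0$. Then
\[
J_T^*=\log\Xi_0+\beta T+\frac38\,\ve\delta\left(\frac45+\kappa-f\Big(\frac{p_0-\pi_*}\delta\Big)\right)+o(\ve^{4/3}).
\]

\item \emph{(Constant)}\\
The constant in \eqref{eq:kappa} satisfies $1/2<\kappa<3/4$.
\end{enumerate}
\end{theorem}

The second theorem does not require a small spread.

\begin{theorem}\label{th:exact}
Let $\mu,\sigma,\gamma>0$ with $\pi_*\ne1$, and let $\ve\in(0,1)$.
\begin{enumerate}[i)]
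\item \emph{(Exact Bound)}\\
For every horizon $T\ge s/\lambda$,
\[
\hl_T(\varphi)\le(\pi_+-\pi_-)\log\frac1{1-\ve}.
\]
\item \emph{(Uniqueness)}\\
Each admissible strategy $\psi$ either has the same holdings as $\varphi$, or satisfies
\[
\limsup_{T\to\infty}\big(J_T(\varphi)-J_T(\psi)\big)>0 .
\]
\end{enumerate}
\end{theorem}

\section{Implications}

\subsection{Finite Horizons}

The term of order $\ve$ in \eqref{eq:old} reflects the costs of setting up and liquidating the portfolio. By \eqref{eq:law}, an investor who knows her horizon pays the same costs at this order, so they cancel in the comparison.

Table~\ref{tab} shows the size of the improvement for the parameters used by GGMS. With a spread of $1\%$, the first term of \eqref{eq:old} allows for a loss of almost $3\%$ of wealth. The exact bound is about nine basis points, and the leading term of the loss is about one basis point. These figures are totals over the whole horizon, not annual rates.

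\begin{table}[ht]
\centering
\begin{tabular}{rrrrrr}
Spread & $\pi_+-\pi_-$ & $s/\lambda$ (years) & $(3\pi_*+1)\ve$ & Theorem \ref{th:exact} $i)$ & Leading term of \eqref{eq:law}\\ \hline
$0.1\%$ & $4.0\%$ & $0.4$ & $29$ & $0.40$ & $0.04$ to $0.06$\\
$1\%$ & $8.7\%$ & $1.8$ & $288$ & $8.7$ & $0.8$ to $1.2$
\end{tabular}
\caption{\label{tab}Horizon loss in basis points (last three columns), for $\mu=8\%$, $\sigma=16\%$, $\gamma=5$. Entries are rounded, and use the approximation \eqref{eq:delta}.}
\end{table}

Some lower limit on the horizon is needed in \eqref{eq:law} and in the exact bound. An investor endowed with cash can choose not to trade, and Lemma~\ref{lem:steer} with $y=0$ then gives $\hl_T(\varphi)\ge\ve\pi_--\beta_*T$. For very short horizons, the loss is indeed of order $\ve$.

\subsection{Welfare}

If the initial weight stays away from $\pi_*$, Theorem~\ref{th:main} $iii)$ reads
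\[
J_T^*=\log\Xi_0+\beta T-(\pi_*-p_0)^+\ve+\frac38\Big(\frac45+\kappa\Big)\Big(\frac3{4\gamma}\pi_*^2(1-\pi_*)^2\Big)^{1/3}\ve^{4/3}+o(\ve^{4/3}).
\]
GGMS (Lemma A.2) expand $\lambda$, and hence $\beta$, to any order. For a fixed horizon, this formula is therefore a complete expansion through order $\ve^{4/3}$. The term of order $\ve$ is the round-trip cost of the initial purchase. In the last term, the long-run policy earns the part $4/5$, while the part $\kappa$ is the reward for knowing the horizon.

\subsection{Trading Strategies}

The horizon matters during a final period whose length is of the order of $3s/4\lambda$, that is, of $\ve^{2/3}$. This length is one unit of time in \eqref{eq:v}. In that problem, a simple rule collects more than two thirds of $\kappa$ (Lemma~\ref{lem:const}): in the last unit of time, stop buying, and move the sell boundary halfway to the center.

Such a rule needs an accurate date. By Theorem~\ref{th:main} $ii)$, if the horizon is only known to lie in an interval much longer than $\ve^{2/3}$, no fraction of the gain can be guaranteed.

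Many strategies maximize the long-run equivalent safe rate, because this rate ignores what happens in any bounded period. Theorem~\ref{th:exact} $ii)$ separates $\varphi$ from the others: none of them catches up with it. In particular, $\varphi$ is weakly maximal in the sense of \citet{brock}.

\section{Heuristic Solution}

The arguments in this section are informal. The proofs use only the notation \eqref{eq:scales}.

\subsection{The Final Period}

Measure wealth at the bid. Then sales and liquidation are free, and purchases cost about $s$ per unit of value. Holding the weight $p$ instead of $\pi_*$ lowers the equivalent safe rate by $\gamma\sigma^2(p-\pi_*)^2/2$. Between trades, $p$ has volatility close to $\sigma\pi_*|1-\pi_*|$. Now measure $p-\pi_*$ in units of $\delta$, and time and welfare in units of
\begin{equation}\label{eq:scales}
t_\ve=\frac{3s}{4\lambda}\sim\frac{\delta^2}{\sigma^2\pi_*^2(1-\pi_*)^2},\qquad u=\frac38s\delta=\frac{\gamma\sigma^2\delta^2}2\,t_\ve=(\beta_*-\beta)t_\ve .
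\end{equation}
In these units, the shortfall from the frictionless value is the objective in \eqref{eq:v}.

The long-run policy reflects $Y$ at $\pm1$. Its stationary law is uniform, and it buys at the rate $1/4$. Hence its cost per unit of time is $\frac13+\frac83\cdot\frac14=1$. An investor who leaves this policy $\tau$ units before the horizon, and then acts optimally, saves $R(\tau)$ on average. The best switching time gives the saving $\kappa u$, which is \eqref{eq:law}.

\subsection{A Range of Horizons}

Let $\Theta_t$ be the difference between the risky weights of some strategy and of $\varphi$. Because $\varphi$ is optimal for the shadow price, past deviations carry a cost of about $Q(t)=\frac{\gamma\sigma^2}2E\int_0^t\Theta_r^2dr$. The current deviation lowers liquidation costs by at most $\ve E|\Theta_t|\le C\ve\sqrt{Q'(t)}$. To stay ahead by a margin $a$, the strategy thus needs
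\[
C\ve\sqrt{Q'(t)}\ge a+Q(t).
\]
This forces $Q$ to explode within a time $C^2\ve^2/a$. A lead of order $\ve^{4/3}$ can therefore last only for a time of order $\ve^{2/3}$.

\section{Conclusion}

For small spreads, and a positive Merton proportion different from one, the loss from ignoring a fixed horizon is proportional to the spread times the width of the no-trade region. The factor is universal, and lies between $3/32$ and $9/64$. It cannot be reduced by any strategy that must serve an interval of horizons. For arbitrary spreads, the same product with the logarithmic spread and factor one bounds the loss on all horizons beyond $s/\lambda$.

\appendix
\section*{Appendix}

\section{Explicit Formulas for the Long-Run Policy}

We first recast the construction of GGMS in a form that is valid for all spreads.

\begin{lemma}\label{lem:gap}
For each $\ve\in(0,1)$, there is a unique $\delta\in(0,\min(\pi_*,|1-\pi_*|))$ such that $D$ has no zero in $[\pi_-,\pi_+]$ and \eqref{eq:gap} holds. It satisfies \eqref{eq:delta}.
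\end{lemma}

\begin{proof}
Since $D$ decreases with $\delta$, the values of $\delta$ in the given range for which $D$ has no zero in $[\pi_-,\pi_+]$ form an interval $(0,\bar\delta)$. For these values, $D(w)$ and $w(1-w)$ have the sign of $1-\pi_*$ on $[\pi_-,\pi_+]$. The integrand in \eqref{eq:gap} is
\[
j(w)=\frac1{D(w)}-\frac1{w(1-w)}=\frac{\gamma(\delta^2-(w-\pi_*)^2)}{D(w)\,w(1-w)}\ge0 .
\]
It increases with $\delta$, so the integral is continuous and strictly increasing. As $\delta\downarrow0$, the integral is asymptotic to $4\gamma\delta^3/(3\pi_*^2(1-\pi_*)^2)$, which gives \eqref{eq:delta}.

It remains to see that the integral diverges as $\delta\uparrow\bar\delta$. At $\delta=\bar\delta$, either $D$ has a zero in $(\pi_-,\pi_+)$, or an endpoint equals $0$ or $1$. In the second case, the numerator of $j$ has a simple zero at that endpoint, while both $D(w)$ and $w(1-w)$ vanish there. In both cases $j$ is not integrable, and Fatou's lemma applies.
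\end{proof}

For $w\in[\pi_-,\pi_+]$, set
\[
y(w)=\int_w^{\pi_+}j(z)\,dz,\qquad \Psi(w)=-\int_w^{\pi_+}z\,j(z)\,dz,\qquad \Gamma(w)=e^{y(w)}\frac{1-w}w .
\]
Then $y$ decreases from $s$ to $0$, and $\Gamma'/\Gamma=-1/D$. As $\Gamma$ and $D$ have the same sign, $\Gamma$ is strictly decreasing. The ratio $\varphi^0/((1-\ve)\varphi^1S)$ equals $\Gamma(\pi_-)$ when the ask weight is $\pi_-$, and $\Gamma(\pi_+)$ when the bid weight is $\pi_+$. Thus, after a possible initial trade to the nearest boundary, the policy $\varphi$ has a state $w_t\in[\pi_-,\pi_+]$ defined by
\[
\frac{\varphi^0_t}{(1-\ve)\varphi^1_tS_t}=\Gamma(w_t).
\]
Explicitly, $\Upsilon=-\log|\Gamma(w)|$ is the reflected process $d\Upsilon=(\mu-\sigma^2/2)dt+\sigma dW+d\Lambda$, where $\Lambda$ is the reflection term. The trades are $d\log\varphi^1=(1-w)d\Lambda$ and $d\log|\varphi^0|=-w\,d\Lambda$.

Define the shadow price, its volatility, the shadow wealth, and the log value by
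\[
\tilde S=(1-\ve)e^{y(w)}S,\qquad\tilde\sigma=\frac{\sigma D(w)}{w(1-w)},\qquad \tilde X=\varphi^0+\varphi^1\tilde S,\qquad V=\log\tilde X+\Psi(w).
\]
Note that $\varphi^1\tilde S=w\tilde X$, that $\tilde S$ lies within the spread, and that $\varphi$ trades at the price $\tilde S$. On each $\mathcal F_t$, let $\hat P$ have the density $\mathcal E((1-\gamma)\sigma\int w\,dW)_t$, so that $d\hat W=dW-(1-\gamma)\sigma w\,dt$ defines a $\hat P$-Brownian motion. Write $\hE$ and $\hat\CE$ for the expectation and the log certainty equivalent under $\hat P$.

\begin{lemma}\label{lem:shadow}
For every $\ve\in(0,1)$:
\begin{enumerate}[a)]
\item The state $w$ is the diffusion $dw=\sigma D(w)d\hat W$, reflected at $\pi_\pm$.
\item If $Z\ge0$ is $\mathcal F_t$-measurable, then $\CE[e^{V_t}Z]=V_0+\beta t+\hat\CE[Z]$.
\item For an admissible $\psi$, set $N=(\psi^0+\psi^1\tilde S)/\tilde X$ and $\Theta=\psi^1\tilde S/\tilde X-wN$. Then
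\[
N_t=1+\int_0^t\Theta\tilde\sigma\,d\hat W-M_t,
\]
where $M\ge0$ is nondecreasing. In particular, $N$ is a nonnegative $\hat P$-supermartingale.
\item $\log\Xi^\varphi_t=\log B^\varphi_t=V_t+\Phi(w_t)$, where
\[
\Phi(w)=\int_w^{\pi_+}\Big(z-\frac{e^{y(z)}}{\Gamma(w)+e^{y(z)}}\Big)j(z)\,dz\ge0 .
\]
In particular, $\varphi$ is admissible.
\end{enumerate}
\end{lemma}

\begin{proof}
As $dw/d\Upsilon=D(w)$, the $P$-drift of $w$ is $D(\mu-\frac{\sigma^2}2+\frac{\sigma^2}2D')=-(1-\gamma)\sigma^2wD$. This proves a).

The derivatives of $y$ and $\Psi$ vanish at $\pi_\pm$, and trades take place at $\tilde S$. Hence $\tilde S$, $\tilde X$, and $V$ have no reflection terms, and their dynamics can be computed with the holdings frozen. Now $V=\log|\varphi^0|-\log|1-w|+\Psi(w)$ has the $w$-derivative $w/D$, so
\[
dV=\sigma w\,d\hat W+\frac{\sigma^2}2(D-wD')dt=\sigma w\,dW+\Big(\beta-\frac{1-\gamma}2\sigma^2w^2\Big)dt .
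\]
This gives b). Likewise, $1/\tilde X=(1-w)/\varphi^0$ and $\tilde S/\tilde X=w/\varphi^1$ are $\hat P$-local martingales, with relative volatilities $-\sigma D/(1-w)$ and $\sigma D/w$. Integration by parts yields c), with $dM=-(d\psi^0+\tilde S\,d\psi^1)/\tilde X\ge0$.

For d), note that $\Gamma+1\ge1/\pi_+$, whence $B^\varphi>0$. Moreover,
\[
\log\frac{\tilde X}{B^\varphi}=\log\frac{\Gamma(w)+e^{y(w)}}{\Gamma(w)+1}=\int_w^{\pi_+}\frac{e^{y(z)}}{\Gamma(w)+e^{y(z)}}\,j(z)\,dz .
\]
This is the formula for $\Phi$. Its sign follows from $\Gamma(w)\ge\Gamma(z)$ and $e^{y(z)}/(\Gamma(z)+e^{y(z)})=z$.
\end{proof}

We often need to compare weights computed at different prices. For a position with $A,B>0$, let $p(z)$ be the risky weight at the price $(1-\ve)e^zS$, where $z\in[0,s]$. Then $p'=p(1-p)$, and log wealth at that price equals $\log B+\int_0^zp$. Write
\[
p^b=p(0),\qquad p^a=p(s),\qquad \zeta=\frac1s\log\frac AB=\frac1s\int_0^sp(z)\,dz .
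\]
Both $\zeta$ and all convex combinations of $p^a$ and $p^b$ are values of $p(\cdot)$. If \emph{one} value of $p(\cdot)$ lies in a fixed bounded set, the differential equation implies that, as $\ve\downarrow0$,
\begin{equation}\label{eq:weights}
\sup_z|p(z)-\zeta|=O(\ve),\qquad p^a-p^b=s\,\zeta(1-\zeta)+O(\ve^2).
\end{equation}
This applies to $\varphi$, for which $w$ is such a value. Recall also that $\delta$, $t_\ve$, and $u$ have the exact orders $\ve^{1/3}$, $\ve^{2/3}$, and $\ve^{4/3}$.

\begin{lemma}\label{lem:small}
Let $\ve\downarrow0$ and $x_t=(w_t-\pi_*)/\delta$. Uniformly in the endowment:
\begin{enumerate}[a)]
\item $\Phi(\pi_*+\delta x)=uf(x)+o(u)$, uniformly in $x\in[-1,1]$.
\item $V_0=\log\Xi_0-uf((p_0-\pi_*)/\delta)+o(u)$.
\item If $t/t_\ve\to\infty$, then
\[
\CE\big[e^{V_t+uF(x_t)}\big]=V_0+\beta t+\frac u2\int_{-1}^1F(x)\,dx+o(u),
\]
uniformly over functions $F$ with a common bound and a common Lipschitz constant.
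\item If $T/t_\ve\to\infty$, then $J_T(\varphi)=V_0+\beta T+\frac45u+o(u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) We have $\delta j(\pi_*+\delta z)=\frac34s(1-z^2)(1+o(1))$ uniformly, and the fraction in the definition of $\Phi(w)$ equals $w+O(\ve)$. Thus $\Phi(\pi_*+\delta x)/u$ converges to $2\int_x^1(z-x)(1-z^2)dz=f(x)$.

b) Without an initial trade, this follows from a) and \eqref{eq:weights}. An initial sale leaves $B$ unchanged, and $f=0$ on $[1,\infty)$. An initial purchase leaves $A$ unchanged, and moves $\zeta$ from $p_0+O(\ve)$ to $\pi_-+O(\ve)$. So it lowers $\log B$ by $s(\pi_--p_0)+O(\ve^2)$, and $s(\pi_--p_0)=u\,(f((p_0-\pi_*)/\delta)-f(-1))$.

c) By Lemma~\ref{lem:shadow} b), the left side is $V_0+\beta t+u\hE[F(x_t)]+O(u^2)$. With time in units of $t_\ve$, the process $x$ is driftless under $\hat P$ and reflected in $[-1,1]$. Its diffusion coefficient $\sigma D(w)\sqrt{t_\ve}/\delta$ converges uniformly to $\operatorname{sign}(1-\pi_*)$. On the last $n$ time units before $t$, compare $x$ with the reflected Brownian motion that has the same starting point and driving noise. The two-sided reflection map is Lipschitz in the supremum norm \citep{kruk}, so their $L^2$ distance tends to zero. As $n\to\infty$, the law of reflected Brownian motion converges to the uniform law, uniformly in the starting point. The claim follows.

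d) Combine a), c), and $\frac12\int_{-1}^1f=\frac45$.
\end{proof}

\section{Shadow Prices and Comparison of Strategies}

\subsection{Steering the Shadow Price to the Bid}

Let $\CE_t$ denote the log certainty equivalent conditional on $\mathcal F_t$, so that $\CE[Z]=\CE[\exp\CE_t[Z]]$.

\begin{lemma}\label{lem:steer}
Let $\psi$ be admissible, let $h=T-t>0$, and let $y\in[0,s]$ be $\mathcal F_t$-measurable. Then
\[
\CE_t[\Xi^\psi_T]\le\log\big(\psi^0_t+\psi^1_t(1-\ve)e^yS_t\big)+\beta_*h-\pi_*y+\frac{y^2}{2\gamma\sigma^2h}.
\]
\end{lemma}

\begin{proof}
For $r\in[t,T]$, the price $S'_r=(1-\ve)e^{y(T-r)/h}S_r$ lies within the spread. Given $\mathcal F_t$, it is a geometric Brownian motion with drift $\mu'=\mu-y/h$. The wealth $X'=\psi^0+\psi^1S'$ satisfies $X'\ge\Xi^\psi\ge0$ and $dX'\le\psi^1dS'$. Hence $X'\,\mathcal E(-\frac{\mu'}\sigma(W-W_t))$ is a supermartingale given $\mathcal F_t$. H\"older's inequality, or Jensen's if $\gamma=1$, gives Merton's bound $\CE_t[X'_T]\le\log X'_t+h\mu'^2/2\gamma\sigma^2$. Expanding the square concludes the proof.
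\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exact} i)]
Apply Lemma~\ref{lem:steer} with $h=s/\lambda$ and $y=y(w_t)$. We have
\[
-\pi_*y-\Psi(w_t)=\int_{w_t}^{\pi_+}(z-\pi_*)j(z)\,dz\le s\delta,\qquad(\beta_*-\beta)h=\frac{s\delta}2,\qquad\frac{y^2}{2\gamma\sigma^2h}\le\frac{s\delta}2 .
\]
Therefore $\CE_t[\Xi_T^\psi]\le V_t+\log N_t+\beta h+2s\delta$. Since $\hat\CE[N_t]\le\log\hE[N_t]\le0$, Lemma~\ref{lem:shadow} b) yields $J_T^*\le V_0+\beta T+2s\delta$. Parts b) and d) of the same lemma give $J_T(\varphi)\ge V_0+\beta T$.
\end{proof}

\subsection{How Long a Strategy Can Stay Ahead}

The next comparison will be used for liquidation values and for continuation values. Call $G:[0,\infty)^2\to[0,\infty)$ a \emph{valuation} if it is nondecreasing in each argument, positively homogeneous of degree one, and $G(1,1)>0$. The minimum is an example. Write $G^\psi_t=G(A^\psi_t,B^\psi_t)$.

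Fix an admissible $\psi$, with $N$ and $\Theta$ as in Lemma~\ref{lem:shadow}. Let $U(z)=(z^{1-\gamma}-1)/(1-\gamma)$, or $U=\log$ if $\gamma=1$, and set
\[
n_t=\frac{1+N_t}2,\qquad m(t)=-\hE[U(n_t)],\qquad q(t)=\frac\gamma8\hE\big[n_t^{-\gamma-1}\Theta_t^2\tilde\sigma_t^2\big],\qquad Q(t)=\int_0^tq(r)\,dr .
\]
By convention, $n_{0^-}=1$ and $m(0^-)=0$. For a valuation $G$, define
\[
d_t=\CE[G^\psi_t]-\CE[G^\varphi_t],\qquad g_t=\frac{(G^\varphi_te^{-V_t})^{1-\gamma}}{\hE[(G^\varphi_te^{-V_t})^{1-\gamma}]}.
\]
By homogeneity, $G^\varphi_te^{-V_t}$ is a positive continuous function of $w_t$.

\begin{lemma}\label{lem:compare}
The function $m$ is nondecreasing, and $Q\le m\le-U(1/2)$. Moreover,
\begin{align}
\hE|U(n_t)-U(n_{t'})|&\le C_\gamma\sqrt{m(t)-m(t')}&&\text{for }0^-\le t'\le t,\label{eq:incr}\\
U(e^{d_t})&\le2\hE[g_tU(n_t)]+k\sqrt{q(t)}&&\text{if }q(t)<\infty.\label{eq:gain}
\end{align}
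Here $C_\gamma$ depends only on $\gamma$. The constant $k>0$ depends only on $\mu,\sigma,\gamma,\ve$, and $k=O(\ve)$ as $\ve\downarrow0$.
\end{lemma}

\begin{proof}
By It\^o's formula and Lemma~\ref{lem:shadow} c), both $U(n)$ and $U(n)+\frac\gamma8\int n^{-\gamma-1}\Theta^2\tilde\sigma^2dt$ are local $\hat P$-supermartingales. They are bounded below by $U(1/2)$, so they are supermartingales. This gives the first assertions. Since $n\ge1/2$ and $\hE[n_t]\le1$, we also have
\begin{equation}\label{eq:mom}
\hE[n_t^{1-\gamma}]\le\max(1,2^{\gamma-1}).
\end{equation}

Let $e(z)=z-1-U(z)\ge0$. Inspection near $0$, $1$, and $\infty$ shows that $|U|\le C(\sqrt e+e)$ on $(0,\infty)$. With $z=n_t/n_{t'}$, we have $U(n_t)-U(n_{t'})=n_{t'}^{1-\gamma}U(z)$, and
\[
\hE[n_{t'}^{1-\gamma}e(z)]=\hE[n_{t'}^{-\gamma}(n_t-n_{t'})]+m(t)-m(t')\le m(t)-m(t').
\]
Now \eqref{eq:incr} follows from the Cauchy--Schwarz inequality, \eqref{eq:mom}, and the boundedness of $m$.

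At a price $(1+\ell)\tilde S$ within the spread, the wealth of $\psi$ divided by that of $\varphi$ equals $N+\ell\Theta/(1+\ell w)$. Here $|\ell|\le e^s-1$, and $1+\ell w$ is bounded away from zero by Lemma~\ref{lem:shadow} d). Thus $|\ell/(1+\ell w)|\le k_0$ for a constant $k_0=O(\ve)$. Monotonicity and homogeneity of $G$ give
\[
G^\psi/G^\varphi\le\max(A^\psi/A^\varphi,\,B^\psi/B^\varphi)\le N+k_0|\Theta| .
\]
As $U$ is increasing and concave with $U(1)=0$, it follows that
\[
U(G^\psi/G^\varphi)\le2U(n+k_0|\Theta|/2)\le2U(n)+k_0n^{-\gamma}|\Theta|.
\]
By Lemma~\ref{lem:shadow} b), $U(e^{d_t})=\hE[g_tU(G^\psi_t/G^\varphi_t)]$.

To bound $g_t$, write $\log(G^\varphi e^{-V})=\log G(e^{s\zeta},1)+\Phi(w)$. The map $z\mapsto\log G(e^z,1)$ is $1$-Lipschitz, so $g_t$ is bounded uniformly in $G$ and $t$. As $\ve\downarrow0$, we have $\zeta=\pi_*+O(\delta)$ and $\Phi=O(\ve\delta)$, whence
\begin{equation}\label{eq:g}
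|g_t-1|=O(\ve\delta),\qquad\text{uniformly in $G$ and $t$.}
\end{equation}
Finally, $\tilde\sigma$ is bounded away from zero, and tends uniformly to $\sigma$ as $\ve\downarrow0$. The Cauchy--Schwarz inequality and \eqref{eq:mom} thus give $\hE[n_t^{-\gamma}|\Theta_t|]\le C\sqrt{q(t)}$, which proves \eqref{eq:gain}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exact} ii)]
Take $G=\min$, so that $d_t=J_t(\psi)-J_t(\varphi)$. The state $w$ is a nondegenerate reflected diffusion on a compact interval, and hence is uniformly ergodic. For fixed $t'$, it follows that $\hE[g_t|\mathcal F_{t'}]\to1$ uniformly as $t\to\infty$. By \eqref{eq:incr},
\[
\limsup_{t\to\infty}\hE[g_tU(n_t)]\le-m(t')+C\sqrt{m(\infty)-m(t')}.
\]
The right side tends to $-m(\infty)$ as $t'\to\infty$. Since $q$ is integrable, it tends to zero along some sequence of times that increases to infinity. Therefore \eqref{eq:gain} gives $\liminf_{t\to\infty}U(e^{d_t})\le-2m(\infty)$.

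If $m(\infty)>0$, this means that $\liminf d_t<0$. If $m(\infty)=0$, then $\Theta=0$ almost everywhere because $Q=0$, and $N_t=1$ by the strict concavity of $U$. By right-continuity, $\psi$ and $\varphi$ then have the same holdings.
\end{proof}

\begin{lemma}\label{lem:window}
There is a constant $C$, depending only on $\mu,\sigma,\gamma$, such that the following holds for small $\ve$. Let $\psi$ be admissible, and let a valuation $G_t$ be given for each $t$ in an interval of length $\Delta\ge\ve$. Then, for some $t$ in this interval,
\[
\CE[G_t(A^\psi_t,B^\psi_t)]\le\CE[G_t(A^\varphi_t,B^\varphi_t)]+C\ve^2\Big(\delta^2+\frac1\Delta\Big).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:g}, and \eqref{eq:incr} with $t'=0^-$,
\[
2\hE[g_tU(n_t)]\le-2m(t)+C\ve\delta\sqrt{m(t)}\le-Q(t)+C'\ve^2\delta^2 .
\]
Set $a=2k^2/\Delta$. Suppose that $k\sqrt q>a+Q$ on the whole interval. Integrating over it gives the contradiction
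\[
\frac2a=\frac\Delta{k^2}\le\int\frac{q(t)}{(a+Q(t))^2}\,dt\le\frac1a .
\]
Hence $k\sqrt{q(t)}\le a+Q(t)$ for some $t$. For this $t$, \eqref{eq:gain} gives $U(e^{d_t})\le C'\ve^2\delta^2+a$. The right side is $O(\ve)$, so $d_t$ is at most twice as large for small $\ve$.
\end{proof}

\section{The Final Period}

\subsection{The Tracking Problem}

Write $K=8/3$, so that $s\delta=Ku$, and set
\[
H_\tau(x)=\max_{0\le z\le K}\Big(-zx-\frac{z^2}{4\tau}\Big)=\min_{x'}\big(\tau x'^2+K(x'-x)^+\big).
\]
A \emph{bounded rate} is a bounded progressively measurable process $\alpha$. It defines the control $dI^\uparrow=\alpha^+dr$, $dI^\downarrow=\alpha^-dr$.

\begin{lemma}\label{lem:v}
The function $v$ has the following properties.
\begin{enumerate}[a)]
\item It is nondecreasing in $\tau$, and convex in $x$ with slopes in $[-K,0]$.
\item Given $\tau,\eta>0$, there is a locally finite partition of $\mathbb R$ into intervals, on each of which a single bounded rate is $\eta$-optimal.
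\item $v(\tau+h,x)\le hx^2+h^2/2+E[v(\tau,x+W_h)]$.
\item Let $dZ=2a\,dr-\nu\,dW$, with $a,\nu$ bounded, $Z\in[0,K]$, and $Z_\tau=0$. Then
\[
v(\tau,x)\ge-Z_0x+E\int_0^\tau(\nu_r-a_r^2)\,dr .
\]
\item $H_\tau\le v(\tau,\cdot)\le H_\tau+\tau^2/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) The cost increases with $\tau$, and is jointly convex in $x$ and the control. An initial jump is free if downward, and costs $K$ per unit if upward.

b) Take a control with finite cost, and truncate $I^\uparrow$ and $I^\downarrow$ at the same level. This increases neither $I^\uparrow$ nor $|I^\uparrow-I^\downarrow|$, so the cost converges by dominated convergence as the level grows. Next, replace the truncated processes by their backward moving averages over a window of length $h$. These have bounded derivatives, converge boundedly at almost all times as $h\downarrow0$, and do not increase $I^\uparrow_\tau$. Netting the two derivatives only lowers the cost. Thus bounded rates suffice for each $x$. The cost of a fixed rate and $v(\tau,\cdot)$ are both continuous in $x$, so local compactness gives the partition.

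c) Wait for a time $h$, and then use the controls from b).

d) For a bounded rate, $K\alpha^+\ge Z\alpha$. Integrating $ZY$ by parts gives
\[
E\int_0^\tau Z\alpha\,dr=-Z_0x+E\int_0^\tau(\nu-2aY)\,dr.
\]
Now use $Y^2-2aY\ge-a^2$.

e) For the lower bound, take $Z_r=z(1-r/\tau)$ in d). For the upper bound, jump to $x'$ at time zero and never act again.
\end{proof}

\begin{lemma}\label{lem:const}
We have $R(1)>1/2$, and $R(\tau)<0.742$ for all $\tau\ge7/4$.
\end{lemma}

\begin{proof}
In this proof, expectations include an average over $x$, uniform on $[-1,1]$.

For the lower bound, never push upward, and keep $Y\le1/2$ by minimal downward pushes. Then $\frac12-Y_r$ has the law of $|b+W_r|$, where $b=(\frac12-x)^+$. As $E[b^2]=9/16$,
\[
E[Y_r^2]=\frac14+\frac9{16}+r-E|b+W_r| .
\]
The law of $b$ has mass $1/4$ at zero, and density $1/2$ on $(0,3/2)$. Integrating in $b$ gives
\[
E|b+W_r|=\frac14\sqrt{\frac{2r}\pi}+\frac9{16}+\frac r4-\frac12E\Big[\big((\tfrac32+W_r)^-\big)^2\Big],
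\]
where $\pi=3.14\ldots$ here. Since $(\frac32+z)^-\le\frac{z^2}6 1_{\{z<0\}}$, the last expectation is at most $r^2/24$. Hence $E[Y_r^2]\le\frac14+\frac{3r}4+\frac{r^2}{48}-\frac14\sqrt{2r/\pi}$, and
\[
R(1)\ge\frac38-\frac1{144}+\frac16\sqrt{\frac2\pi}>0.501 .
\]

For the upper bound, let $Y^\circ$ be $x+W$ reflected in $[-1,1]$. It is uniformly distributed at all times. Set $Z^\circ=-f'(Y^\circ)=\frac43-2Y^\circ+\frac23(Y^\circ)^3\in[0,K]$. Since $f''(\pm1)=0$,
\[
dZ^\circ=2Y^\circ dr-2\big(1-(Y^\circ)^2\big)dW .
\]
Also $E[(Y^\circ)^2]=\frac13$, $E[Y^\circ Z^\circ]=-\frac8{15}$, and $E[(Z^\circ)^2]=\frac{832}{315}$. Apply Lemma~\ref{lem:v} d) to $Z=cZ^\circ$, where $c$ is a deterministic $C^1$ function that decreases from $c(0)=1$ to $c(\tau)=0$. Then $a=cY^\circ+c'Z^\circ/2$, and
\[
E[\nu-a^2]=\frac43c-\frac13c^2+\frac8{15}cc'-\frac{208}{315}c'^2 .
\]
With $E[-Z_0x]=8/15$, this yields
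\[
R(\tau)\le-\frac4{15}+\int_0^\tau\Big(\frac{(1-c)(3-c)}3+\frac{208}{315}c'^2\Big)dr .
\]
For $1-c(r)=\big(\frac47(r-\tau+\frac74)^+\big)^2$, the right side equals $-\frac4{15}+\frac{91}{180}+\frac{3328}{6615}<0.742$.
\end{proof}

\subsection{A Strategy That Uses the Horizon}

From now on, $\ve\downarrow0$ and $T/t_\ve\to\infty$. All error terms are uniform in the endowment.

\begin{lemma}\label{lem:lower}
For each fixed $\tau>0$, we have $J^*_T\ge V_0+\beta T+u\big(\frac45+R(\tau)+o(1)\big)$.
\end{lemma}

\begin{proof}
Fix $\eta>0$, and follow $\varphi$ until $t_0=T-\tau t_\ve$. Let $p$ denote the bid weight. By \eqref{eq:weights}, $x=(p_{t_0}-\pi_*)/\delta$ equals $x_{t_0}+o(1)$, and so lies in $[-2,2]$. Lemma~\ref{lem:v} b) provides finitely many bounded rates that cover this interval. Choose the one that is $\eta$-optimal for $x$, call it $\alpha$, and drive it with the Brownian motion
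\[
\bar W_r=\operatorname{sign}(1-\pi_*)\,(W_{t_0+rt_\ve}-W_{t_0})/\sqrt{t_\ve}.
\]
Let $Y=x+\bar W+\int\alpha\,dr$. At time $t=t_0+rt_\ve$, trade shares with bid value $B\delta\alpha_r/t_\ve$ per unit of time. Then
\begin{align*}
dB/B&=p(\mu\,dt+\sigma\,dW)-(e^s-1)\alpha^+\delta\,dt/t_\ve,\\
dp&=p(1-p)\big((\mu-\sigma^2p)dt+\sigma\,dW\big)+\big(\alpha+(e^s-1)p\alpha^+\big)\delta\,dt/t_\ve .
\end{align*}
At $T$, or earlier if $p$ leaves $(\pi_*/2,2\pi_*)$, sell all shares and set $p=\alpha=0$. This sale does not change $B$. The strategy is admissible, and its liquidation value is $B$.

Until the exit, $Y^\ve_r=(p_{t_0+rt_\ve}-\pi_*)/\delta$ has bounded coefficients, and
\[
dY^\ve=(\alpha+O(\delta))\,dr+\big(1+o(1)+O(\delta|Y^\ve|)\big)d\bar W .
\]
Work conditionally on $\mathcal F_{t_0}$. By the Burkholder--Davis--Gundy inequality, the supremum of the stopped process has bounded moments of all orders. So an early exit has probability $O(\delta^i)$ for every $i$, and the stopped process converges to $Y$ in $L^4$, uniformly on $[0,\tau]$. After an early exit, $|Y^\ve|=\pi_*/\delta$. Consequently, the loss
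\[
L=u\int_0^\tau\Big((Y^\ve_r)^2+\frac{e^s-1}sK\alpha_r^+\Big)dr
\]
satisfies $0\le L\le C\delta^2$, and $L/u$ converges in $L^2$ to the realized cost of the chosen rate in \eqref{eq:v}. These estimates are uniform in $x\in[-2,2]$.

Let $\mathcal E=\mathcal E((1-\gamma)\sigma\int_{t_0}^\cdot p\,dW)_T$, which tends to $1$ in $L^2$. Since $\mu p-\frac{\gamma\sigma^2}2p^2=\beta_*-\frac{\gamma\sigma^2}2(p-\pi_*)^2$,
\[
B_T^{1-\gamma}=B_{t_0}^{1-\gamma}\,\mathcal E\,e^{(1-\gamma)(\beta_*\tau t_\ve-L)} .
\]
From this identity, or directly if $\gamma=1$,
\begin{align*}
\CE_{t_0}[B_T]&=\log B_{t_0}+\beta_*\tau t_\ve-E[\mathcal EL\,|\,\mathcal F_{t_0}]\,(1+O(\delta^2))\\
&\ge V_{t_0}+\beta\tau t_\ve+u\big(\tau+f(x_{t_0})-v(\tau,x_{t_0})-\eta+o(1)\big).
\end{align*}
The second line uses \eqref{eq:scales} and Lemma~\ref{lem:small} a). Apply Lemma~\ref{lem:small} c) at $t_0$, and recall that $\eta$ is arbitrary.
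\end{proof}

\subsection{Verification}

\begin{lemma}\label{lem:upper}
There is a constant $C$, depending only on $\mu,\sigma,\gamma$, such that for each fixed $\tau\ge3$,
\[
J^*_T\le V_0+\beta T+u\Big(\frac45+\sup_{\tau'\ge\tau-1}R(\tau')+\frac C\tau+o(1)\Big).
\]
\end{lemma}

\begin{proof}
Replacing $\psi$ by $(1-\eta)\psi+\eta\varphi$ lowers $J_T$ by at most $-\log(1-\eta)$. So it suffices to consider strategies with $\Xi^\psi\ge\eta\,\Xi^\varphi$ for some $\eta>0$. Fix $\rho\in(0,1)$. The terms $o(1)$ below may depend on $\tau$ and $\rho$, but are deterministic and independent of $\psi$ and $\eta$.

\emph{Step 1: Smoothing.} Convolve $v$ with a smooth probability density that is supported in $(0,\rho)\times(-\rho,\rho)$ and even in the space variable. Call the result $\bar v(r,x)$, for $r\in[2\rho,2\tau]$. By Lemma~\ref{lem:v} a), it is convex in $x$, the derivative $\bar v_{xx}$ is bounded, and
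\begin{equation}\label{eq:sandwich}
-K\le\bar v_x\le0,\qquad v(r-\rho,x)\le\bar v(r,x)\le v(r,x)+K\rho .
\end{equation}
By Lemma~\ref{lem:v} e), $v(r,x)-Kx^-$ is bounded for $r\in[\rho,2\tau]$. Hence $\bar v_r$ is bounded too. Convolving the inequality in Lemma~\ref{lem:v} c), and letting $h\downarrow0$, gives
\begin{equation}\label{eq:sub}
\bar v_r\le\tfrac12\bar v_{xx}+x^2+\rho^2 .
\end{equation}
For $t\in[T-2\tau t_\ve,\,T-2\rho t_\ve]$ and $A,B>0$, define
\[
\log G_t(A,B)=\log B+\beta_*(T-t)-u\,\bar v(r,x),\qquad r=\frac{T-t}{t_\ve},\quad x=\frac{\zeta-\pi_*}\delta,
\]
where $\zeta=\frac1s\log\frac AB$ as before. Set $G_t=0$ if $AB=0$. The derivatives of $\log G_t$ with respect to $\log A$ and $\log B$ are $\theta=-\bar v_x/K\in[0,1]$ and $1-\theta$. So each $G_t$ is a valuation. Write $G_t^\psi=G_t(A_t^\psi,B_t^\psi)$.

\emph{Step 2: The last $2\rho$ time units.} At $t_1=T-2\rho t_\ve$, let $z$ attain the maximum in $H_{2\rho}(x)$, and apply Lemma~\ref{lem:steer} with $y=sz/K$. If $y\in\{0,s\}$, log wealth at the price $(1-\ve)e^yS$ is exactly $\log B+y\zeta$. Otherwise $|x|\le K/4\rho$, and the same holds up to $O(\ve^2)$ by \eqref{eq:weights}. In addition, \eqref{eq:scales} gives
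\[
y(\zeta-\pi_*)+\frac{y^2}{4\gamma\sigma^2\rho t_\ve}=u\Big(zx+\frac{z^2}{8\rho}\Big)=-uH_{2\rho}(x).
\]
By Lemma~\ref{lem:v} e) and \eqref{eq:sandwich}, $H_{2\rho}\ge\bar v(2\rho,\cdot)-K\rho-2\rho^2$. Therefore
\begin{equation}\label{eq:step2}
\CE_{t_1}[\Xi^\psi_T]\le\log G^\psi_{t_1}+u\big(K\rho+2\rho^2+o(1)\big).
\end{equation}

\emph{Step 3: The preceding period.} Trades never increase $A$ or $B$, and hence never increase $G^\psi$. Apart from trades, $dA/A=p^a\,dS/S$ and $dB/B=p^b\,dS/S$. Set $\bar p=\theta p^a+(1-\theta)p^b$. By It\^o's formula, $\log G^\psi$ has the diffusion coefficient $\sigma\bar p$. Its drift apart from trades, plus $\frac{1-\gamma}2\sigma^2\bar p^2$, equals
\[
\frac u{t_\ve}\left[\bar v_r-\Big(\frac{\bar p-\pi_*}\delta\Big)^2-\frac{\sigma^2t_\ve(p^a-p^b)^2}{2s^2\delta^2}\,\bar v_{xx}\right]-\frac{\sigma^2}2\theta(1-\theta)(p^a-p^b)^2 .
\]
The last term is nonpositive. If $((\bar p-\pi_*)/\delta)^2\ge\sup\bar v_r$, so is the bracket. Otherwise $\bar p=\pi_*+O(\delta)$, and \eqref{eq:weights} applies. Then $x$ is bounded, $(\bar p-\pi_*)/\delta=x+o(1)$, and the coefficient of $-\bar v_{xx}$ is $\frac12+o(1)$ by \eqref{eq:scales}. In view of \eqref{eq:sub}, the bracket is at most $2\rho^2$ in all cases, once $\ve$ is small.

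Thus $U(G^\psi_te^{-2\rho^2ut/t_\ve})$ is a local supermartingale on $[T-2\tau t_\ve,t_1]$. It is bounded below by an integrable random variable. Indeed, $G^\psi_t\ge G_t(1,1)\,\eta\,\Xi^\varphi_t\ge G_t(1,1)\,\eta\,e^{V_t}$, and $V$ is an It\^o process with bounded coefficients. Fatou's lemma and \eqref{eq:step2} now show that, for every $t\in[T-2\tau t_\ve,\,T-\tau t_\ve]$,
\begin{equation}\label{eq:step3}
\CE_t[\Xi^\psi_T]\le\log G^\psi_t+u\big(K\rho+2\rho^2+4\tau\rho^2+o(1)\big).
\end{equation}

\emph{Step 4: The remaining past.} Apply Lemma~\ref{lem:window} to this last interval, which has length $\tau t_\ve$. Since $\ve^2/t_\ve=O(u)$ and $\ve^2\delta^2=o(u)$, the interval contains a time $t$ with
\[
\CE[G^\psi_t]\le\CE[G^\varphi_t]+u\big(C/\tau+o(1)\big),
\]
where $C$ does not depend on $\tau$ or $\rho$. Let $r=(T-t)/t_\ve\in[\tau,2\tau]$. By \eqref{eq:weights}, \eqref{eq:sandwich}, and Lemma~\ref{lem:small} a),
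\[
\log G^\varphi_t\le V_t+\beta(T-t)+u\big(r+f(x_t)-v(r-\rho,x_t)+o(1)\big).
\]
Lemma~\ref{lem:small} c) then gives
\[
\CE[G^\varphi_t]\le V_0+\beta T+u\big(\tfrac45+\rho+R(r-\rho)+o(1)\big).
\]
Combine these estimates with \eqref{eq:step3}, and take the supremum over $\psi$. Since $\rho$ is arbitrary, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $\underline\kappa$ and $\overline\kappa$ be the lower and upper limits of $(J_T^*-V_0-\beta T)/u-\frac45$ as $\ve\downarrow0$. Lemma~\ref{lem:lower}, and Lemma~\ref{lem:upper} with $\tau\to\infty$, give
\[
\kappa\le\underline\kappa\le\overline\kappa\le\limsup_{\tau\to\infty}R(\tau)\le\kappa .
\]
All these quantities are therefore equal, and Lemma~\ref{lem:const} yields $iv)$. Moreover,
\[
J^*_T=V_0+\beta T+\big(\tfrac45+\kappa\big)u+o(u).
\]
Insert $V_0$ from Lemma~\ref{lem:small} b) to obtain $iii)$; replacing $s$ by $\ve$ changes the result by $O(\ve^2)$. Subtract $J_T(\varphi)$, as given in Lemma~\ref{lem:small} d), to obtain $i)$, because $u\sim\frac3{16}\ve(\pi_+-\pi_-)$.

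It remains to prove $ii)$. Part $i)$ holds for every choice of horizons with $T/\ve^{2/3}\to\infty$, and hence uniformly over $T'\in[T,T+\Delta]$. So the choice $\psi=\varphi$ gives the upper bound. Conversely, let $\psi$ be admissible. Lemma~\ref{lem:window} with $G_t=\min$ provides a horizon $T'\in[T,T+\Delta]$ such that
\[
\hl_{T'}(\psi)\ge\hl_{T'}(\varphi)-C\ve^2\Big(\delta^2+\frac1\Delta\Big).
\]
The last term is $o(\ve^{4/3})$, and does not depend on $\psi$.
\end{proof}

\end{document}
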